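# Learning Image Manifolds with Edges from $2K+3$ Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a manifold's distances from one random projection use a number $M$ of measurements that grows like $\epsilon^{-2}$ as the error $\epsilon$ shrinks. We show that for images with sharp edges, $M$ need not grow at all. Consider a nondegenerate $K$-parameter family of piecewise smooth images with a smooth moving edge. From the same $2K+3$ random projections of each unlabeled image, a convex program recovers the geodesic distances. Its average error tends to zero, at a logarithmic rate, as the numbers of images and pixels grow. More generally, if ambient distances are locally the $\alpha$-th power of geodesic distances, with $0<\alpha<1$ known, then any $M>(K+1)/\alpha$ suffices. No algorithm is consistent over this general model when $M<K/\alpha$. For the exponent of edges, $\alpha=1/2$, the required number therefore lies between $2K$ and $2K+3$. When $K=1$ it is at least $2K+2$.

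## 1 Introduction

Sensors keep gaining resolution, while the scenes they observe often have few degrees of freedom. A collection of $N$-pixel images governed by $K$ parameters traces out a $K$-dimensional *manifold* in $\mathbb{R}^N$. Algorithms such as Isomap [1] try to recover its geodesic distances from unlabeled samples.

Hegde, Wakin and Baraniuk [2] proposed doing this from *random projections*. In their scenario, each camera in a network sends $M\ll N$ random linear measurements to a processor, which must find the dimension and geometry of the manifold. They asked how many measurements this takes. Building on [3], they showed that $M$ of order $\epsilon^{-2}K\log N$ suffices for smooth manifolds. Later work replaced $\log N$ by geometric quantities [4, 5, 6]. All of these arguments make the projection a near-isometry, and so all of them pay the factor $\epsilon^{-2}$.

The opening example of [2], however, is a translating disk, and this manifold is not smooth. Shifting a sharp edge by $t$ changes an image by about $\sqrt t$ in norm, so such families are nowhere differentiable [7, 8]. The known bounds deteriorate as the resolution increases and the roughness becomes visible.

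We show that this roughness is useful. Displacements of very different sizes change the image in almost orthogonal directions. A single random projection therefore distorts different scales almost independently. The triangle inequality ties the scales together, and a decoder can use it to average the distortions away.

Our contributions are the following.

1. **A fixed number of measurements suffices.** For well-sampled manifolds with roughness exponent $\alpha<1$, a convex program estimates geodesic distances with vanishing average error whenever $\alpha M>K+1$. It needs no parameter labels, no knowledge of the image family, and no isotropy. It also tolerates self-intersections of the projected manifold.
2. **This number is nearly optimal in the same model.** Every algorithm fails if $\alpha M<K$. For $K=1$ and $\alpha=1/2$, every algorithm still fails at $M=3$.
3. **Images with edges fit the model.** Nondegenerate families with a smooth moving edge have $\alpha=1/2$, so $M=2K+3$ is enough. For the translating disk this is seven.

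Section 2 reviews earlier work and defines the model. Section 3 states the recovery guarantees, and Section 4 the lower bounds. Section 5 treats images, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Background

A representative bound for smooth manifolds is that of Eftekhari and Wakin [5]. For a manifold of volume $V$ and reach $\tau$, it preserves distances within a factor $1\pm\epsilon$ using on the order of $\epsilon^{-2}\big(K+K\log\frac{\sqrt K}{\tau\epsilon^2}+\log V\big)$ Gaussian measurements. We will give up on preserving distances and infer them instead.

The projection of a rough manifold is a rough Gaussian field. Quadratic variations can identify local parameters of such a field from one realization. The closest result of this kind is due to Anderes and Chatterjee [9], who recover a smooth deformation of an isotropic planar field. They observe the field on a known grid, whereas we observe only its values, without locations or adjacency. Fefferman, Ivanov, Lassas and Narayanan [10] reconstruct manifolds from distances corrupted by independent noise. Our errors are far from independent, since the corrupted distances are themselves the distances of a point cloud in $\mathbb{R}^M$.

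**Parameter space.** Let $\Theta$ be a compact convex body in $\mathbb{R}^K$ or a closed connected smooth $K$-manifold. Give its tangent spaces norms $F(\theta,\cdot)$ that are Lipschitz in $\theta$. They need not be Euclidean. Let $d$ be the resulting geodesic distance.

**Definition 2.1** *Let $0<\alpha<1$. Points $x_1,\dots,x_n\in\mathbb{R}^N$ with parameters $\theta_1,\dots,\theta_n\in\Theta$ are $(\alpha,\sigma)$-regular, with constant $A$, if the following hold.*

*(i) The numbers $u_{ij}=\|x_i-x_j\|^{1/\alpha}$ and $d_{ij}=d(\theta_i,\theta_j)$ satisfy*
$$|u_{ij}-d_{ij}|\le A(d_{ij}^2+\sigma),\qquad u_{ij}+\sigma\ge d_{ij}/A. \tag{1}$$

*(ii) Every ball of radius $\sigma$ in $\Theta$ contains between $n\sigma^K/A$ and $An\sigma^K$ of the $\theta_i$.*

Thus $\sigma$ is the resolution of the data, limited by both pixel size and sample spacing. We write $L=\ln(1/\sigma)$.

**Measurements.** We observe
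$$y_i=\Phi x_i+e_i,\qquad \|e_i\|\le A\sigma^\alpha,$$
where $\Phi$ is a single $M\times N$ matrix of independent $N(0,1)$ entries. The errors $e_i$ may depend on $\Phi$, as quantization errors do. The uniformly random orthoprojector $\Psi$ used in [2] is also covered: if $\Sigma$ is an independent $M\times M$ Wishart matrix with $N$ degrees of freedom, then $\Sigma^{1/2}\Psi$ has the law of $\Phi$.

The error of an estimate $D$ is
$$\operatorname{err}(D)=\frac1{n^2}\sum_{i,j}|D_{ij}-d_{ij}|.$$

Constants $c,C,\sigma_0>0$ may depend on $(\Theta,F)$, $A$, $\alpha$, $M$ and the exponents $p,b$ below. They never depend on $n$, $N$ or $\sigma$. The symbol $\asymp$ denotes equality up to such constants.

## 3 Bounds on dimension and distance estimation from a fixed number of projections

As in [2], we first estimate the dimension with the Grassberger–Procaccia (GP) method [11]. Let $\mathcal C(r)$ be the fraction of the $n^2$ pairs with $\|y_i-y_j\|<r$. Put
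$$\beta=\ln\frac{r_{\max}}{r_{\min}},\qquad \widehat D_{\rm corr}=\frac1\beta\ln\frac{\mathcal C(r_{\max})}{\mathcal C(r_{\min})}.$$

**Proposition 3.1** *Let the data be $(\alpha,\sigma)$-regular with $\sigma\le\sigma_0$. Suppose $\alpha M>K$, $\sigma^\alpha\le r_{\min}<r_{\max}\le1$ and $0<\rho<1$. With probability at least $1-\rho$,*
$$|\widehat D_{\rm corr}-K/\alpha|\le C\beta^{-1}\ln(2/\rho).$$

This is a finite-sample form of a classical projection principle [12]. We include it because it supplies $K$ once $\alpha$ is known. Note that on images with edges, GP estimates $2K$.

We now turn to distances. Suppose $\alpha M>K+1$, and fix $p\in(1,2]$ and $b\in(0,1]$ with
$$(1+b)(K+p)<\alpha M. \tag{2}$$
Let $S=\|G\|^{1/\alpha}$, where $G\sim N(0,I_M)$, and set
$$\kappa=\frac{\mathbb E S^{-K-p}}{\mathbb E S^{-K-1}},\qquad \lambda=L^{1-b/48}.$$

---

**Algorithm 1** Multiscale metric fitting

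1. Set $q_{ij}=\|y_i-y_j\|^{1/\alpha}+\sigma$.
2. Over all pseudometrics $D$ on $\{1,\dots,n\}$ with entries at most $1/\sigma$, minimize
$$J(D)=\frac1{n^2}\sum_{i,j}\left[\frac{D_{ij}^p}{p\,q_{ij}^{K+p}}-\frac{\kappa D_{ij}}{q_{ij}^{K+1}}-\lambda D_{ij}\right].$$
3. Return a feasible $\widehat D$ with $J(\widehat D)\le\min J+1$.

---

This is a convex program with $O(n^2)$ variables and $O(n^3)$ linear constraints. Its first two terms fit $D$ to the observed distances, giving comparable weight to every dyadic scale. The last term favors the largest metric among those that fit. Optimizing over metrics is familiar from metric nearness [13], and rewarding large distances from maximum variance unfolding [14]. The first term is a discrete relative of the nonlocal Sobolev energies of [15].

Our main result is the following.

**Theorem 3.2** *Let $0<\alpha<1$ and $\alpha M>K+1$. For every $(\alpha,\sigma)$-regular data set with $\sigma\le\sigma_0$, Algorithm 1 satisfies*
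$$\mathbb E\operatorname{err}(\widehat D)\le C\Big(\ln\frac1\sigma\Big)^{-\gamma},\qquad \gamma=\frac{b}{192(2K+1)}.$$

Each observed distance is wrong by a random factor whose spread does not shrink with $\sigma$. Nevertheless the estimate converges to $d$ itself, including its overall scale. Because $\widehat D$ obeys the triangle inequality, the guarantee is also uniform outside a small set of samples.

**Corollary 3.3** *In the setting of Theorem 3.2, let $\omega=L^{-\gamma/2}$. With probability at least $1-C\omega$, there is a set of at least $(1-\sqrt\omega)n$ samples on which every pair satisfies $|\widehat D_{ij}-d_{ij}|\le C\omega^{1/(2K+2)}$.*

The projection need not be an embedding. If $\|x_i-x_j\|=\|\theta_i-\theta_j\|^\alpha$, the projected data sample a fractional Brownian field, and such a field has double points when $\alpha M<2K$ (see [16]). For $K\ge2$ and $\alpha=1/2$, this includes $M=2K+3$. A shortest-path method can take each crossing as a shortcut. In Algorithm 1, condition (2) keeps the expected cost of these false neighbors bounded.

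## 4 How few random projections can suffice?

Call a map $f$ from $\Theta$ into a Hilbert space an *ideal family* if all pairs of its values satisfy (1) with $\sigma=0$. Draw $\theta_1,\dots,\theta_n$ independently from normalized volume. Let $x_1,\dots,x_n$ be a copy of $f(\theta_1),\dots,f(\theta_n)$ in $\mathbb{R}^N$, with the same inner products and a uniformly random orientation. The estimator receives $\Phi$ and the noiseless measurements $\Phi x_i$.

**Theorem 4.1** *In each case below there is $c>0$ such that, for every $n\ge2$ and all sufficiently large $N$, every estimator has expected error at least $c$:*

*(a) $f$ is any ideal family and $\alpha M<K$;*

*(b) $f(\theta)=\mathbf 1_{[0,\theta]}\in L^2[0,1]$ is the moving step edge, so that $K=1$ and $\alpha=1/2$, and $M\le3$.*

With probability at least $1-1/n$, these data sets are regular with $\sigma\asymp(\ln n/n)^{1/K}$. Hence no estimator's worst-case error over Definition 2.1 tends to zero in these cases.

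Let $M^*(K)$ be the least $M$ that permits vanishing worst-case error for $\alpha=1/2$, for every $K$-dimensional $(\Theta,F)$ and every $A$. Theorems 3.2 and 4.1 give
$$2K\le M^*(K)\le 2K+3,\qquad M^*(1)\in\{4,5\}.$$
Part (b) shows that exceeding the dimension $K/\alpha$ of the data is not always enough. The projected curve has loops, and the direction in which a loop is traversed cannot be seen.

Roughness is essential, as the following standard observation shows.

**Proposition 4.2** *In the same experiment, let the data lie on the flat box $[0,a]\times[0,1]^{K-1}$ with its Euclidean distance, where $a\in\{1,\,1+1/(2\sqrt M)\}$. For $n\ge2$ and sufficiently large $N$, every estimator has expected error at least $c_K/\sqrt M$ for one of the two values of $a$. Here $c_K>0$ depends only on $K$.*

Thus a flat box requires on the order of $\epsilon^{-2}$ measurements, however many samples are available. A sufficiently well-resolved rough manifold requires a number independent of $\epsilon$.

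## 5 Results for images with edges

Consider images on the unit square of the form
$$f_\theta(\xi)=a_0(\theta,\xi)+a_1(\theta,\xi)\,\mathbf 1\{\psi(\theta,\xi)\le0\},$$
where $a_0,a_1,\psi$ are smooth. Assume that the edge $E_\theta=\{\psi(\theta,\cdot)=0\}$ lies in the open square and that $\nabla_\xi\psi\ne0$ on it. Define
$$F(\theta,v)=\int_{E_\theta}a_1^2\,\frac{|\partial_\theta\psi[v]|}{\|\nabla_\xi\psi\|}\,ds .$$
This is the rate at which the edge sweeps out area, weighted by squared contrast. Call the family *nondegenerate* if $\theta\mapsto f_\theta\in L^2$ is injective and $F(\theta,v)>0$ for $v\neq0$.

The geodesic distance of $F$ is the length metric generated by squared image differences. In general it differs from the smoothed Riemannian metric of [7], although the two are proportional for a translating disk.

**Theorem 5.1** *Let the family be nondegenerate, and draw the $\theta_i$ independently from a density bounded above and below by positive constants. Let $x_i$ list the inner products of $f_{\theta_i}$ with the normalized indicators of $N$ square pixels. Fix $M\ge2K+3$ and put $\sigma=\min(n,N)^{-1/M}$. If $\min(n,N)$ is large enough, then with probability at least $1-1/n$ the data are $(\tfrac12,\sigma)$-regular, with $A$ depending only on the family and the density bounds. On that event, Algorithm 1 satisfies*
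$$\mathbb E_\Phi\operatorname{err}(\widehat D)\le C\big(\ln\min(n,N)\big)^{-\gamma}.$$

For a translating disk of radius $r$ and unit contrast, $F(\theta,v)=4r\|v\|$. Seven projections therefore recover, in the limit, $4r$ times the Euclidean distances between the centers. For other translating shapes, $F$ is typically a non-Euclidean norm, which is why the model allows general norms.

## 6 Discussion

The number of measurements needed to *learn* a manifold's geometry can be far smaller than the number needed to *preserve* it. For the images of Section 5, higher resolution improves the guarantee without requiring any more measurements.

The results have several limitations. The rate is logarithmic with a small exponent, so it gives no useful numerical guarantee at the image sizes in [2], and we report no experiments. The exponent $\alpha$ is assumed known. The lower bounds concern the rotation-invariant model of Definition 2.1, and do not cover a decoder that exploits the pixel basis. Finally, the range $K\le\alpha M\le K+1$ remains open apart from Theorem 4.1(b).

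## Appendix: Proofs

### A.1 Preliminaries

We take $\sigma$ sufficiently small throughout.

Balls of radius $r\le1$ in $\Theta$ have volume $\asymp r^K$. Fix finitely many smooth bi-Lipschitz charts, each defined on a convex body $U\subset\mathbb{R}^K$, such that any two sufficiently close points lie in a common chart. On a neighborhood of size $r$, the norm $F$ is constant up to a factor $1+O(r)$. Hence the length $\ell_U$ of a straight chart segment and the distance $d$ between its endpoints satisfy
$$\ell_U\le d+Cd^2. \tag{3}$$

**From sums to integrals.** Take the Voronoi cells of a maximal $3\sigma$-separated subset of $\Theta$. Each contains a ball of radius $\sigma$ and lies in one of radius $3\sigma$. It therefore has volume $\asymp\sigma^K$ and contains $\asymp n\sigma^K$ samples. Split each cell into parts of equal volume, one per sample, and spread mass $1/n$ uniformly over each part.

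This gives a probability measure $\mu$ with density between two positive constants. It also assigns to every $\theta$ a sample within distance $6\sigma$. Arrays indexed by $(i,j)$ thereby become functions on $\Theta^2$, and their averages become integrals against $\mu^2=\mu\otimes\mu$. Pseudometrics remain pseudometrics. Write $d^*$ for the function obtained from $(d_{ij})$.

On $\Theta^2$ define
$$\delta=d+\sigma,\qquad \eta=d+\sigma/\delta,\qquad \nu=\delta^{-K}\mu^2 .$$
Each dyadic range of $d$ has $\nu$-measure $O(1)$, and so does $\{d\le\sigma\}$. Thus
$$\nu(\Theta^2)\le CL,\qquad \int(\eta+\eta^\alpha)\,d\nu\le C. \tag{4}$$
By construction and (1),
$$|d^*-\delta|\le13\sigma,\qquad |u-\delta|\le C(d^2+\sigma),\qquad u+\sigma\asymp\delta. \tag{5}$$

**One pair.** For a pair with data points $x,x'$, write $\Phi(x-x')=u^\alpha G$ with $G\sim N(0,I_M)$. If $u=0$, take $G$ to be the first column of $\Phi$. Put $S=\|G\|^{1/\alpha}$ and $Q=q/\delta$.

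The bound on the $e_i$ gives $q\asymp uS+\sigma$. With (5), it also gives $\|y-y'\|/\delta^\alpha=\|G\|+O(\eta^\alpha(1+\|G\|))$. Therefore
$$c\min(S,1)\le Q\le C\max(S,1),\qquad |Q-S|\le C\eta^\alpha(1+S). \tag{6}$$
Since $\mathbb P(S<t)\le Ct^{\alpha M}$, the moment $\mathbb EQ^s$ is bounded uniformly over pairs for each $s>-\alpha M$.

Define
$$\varphi(t)=t^{-K-p}-\kappa t^{-K-1},\qquad Z=\varphi(Q),\qquad W=Q^{-K-p}.$$
The choice of $\kappa$ gives $\mathbb E\varphi(S)=0$. Because $p>1$, we have $\varphi\ge-C_0$ for some constant $C_0$.

Let $T=L^{1/12}$ and $\varphi_T=\min(\varphi,T)$. This function is constant for $t\le cT^{-1/(K+p)}$, so it is $CT^2$-Lipschitz. Also $|\varphi_T|\le T$. By (2), both $Z$ and $\varphi(S)$ have bounded moments of order $1+b$. Combining these facts with (6),
$$|\mathbb E\varphi_T(S)|\le CT^{-b},\qquad \mathbb E|Z-\varphi_T(S)|\le C(T^{-b}+T^2\eta^\alpha). \tag{7}$$

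### A.2 A metric cannot fit the noise at many scales

The next lemma is the main step. It holds for all metrics simultaneously, including those chosen after seeing the data.

**Lemma A.1** *There is a random function $\Gamma$ on $\Theta^2$, with $0\le\Gamma\le C$ and $\mathbb E\int\Gamma\,d\nu\le CL^{1-b/12}$, such that*
$$\int(Z+\Gamma)\frac D\delta\,d\nu\ge0$$
*for every bounded measurable pseudometric $D$ on $\Theta$.*

*Proof.* **Step 1: good pairs.** Let $m=\lceil\sqrt L\rceil$. Assign each pair with $2^m\sigma\le d\le2^{-m}$ to the first chart $U$ containing it, and identify it with an oriented segment $I\subset U$. Call the pair *good* if $I$ lies at distance more than $2^m|I|$ from $\partial U$.

At dyadic scale $t\le2^{-m}$, this boundary condition excludes $\nu$-measure at most $C2^mt$. Hence all pairs that are not good, including those outside the range of scales, have total measure at most $Cm$.

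Fix a chart $U$, and let $\varrho$ be the density of $\mu$ in it. On oriented segments $I=[z,z']$ of $\mathbb{R}^K$, let $d\pi=|I|^{-K}dz\,dz'$. For $I\subset U$ put
$$\Lambda(I)=\frac{D(z,z')}{|I|},\qquad w(I)=\varrho(z)\varrho(z')\Big(\frac{|I|}{\delta}\Big)^{K+1}.$$
Then $(D/\delta)\,d\nu=w\Lambda\,d\pi$. We have $w\le C$ everywhere, and $w\asymp1$ when $|I|\ge c\sigma$. Set $\zeta=wZ$ on the good segments assigned to $U$, and $\zeta=0$ elsewhere.

**Step 2: passing deficits to finer scales.** Consider chains $I_1\supset\dots\supset I_m$ in which each segment is a half of its predecessor. Write $\zeta_j=\zeta(I_j)$ and $\Lambda_j=\Lambda(I_j)$. Fix $I_1\subset U$ and choose the halves by fair coin tosses, with expectation $\mathbb E'$. The triangle inequality says that
$$\mathbb E'[\Lambda_j\mid I_1,\dots,I_{j-1}]\ge\Lambda_{j-1}.$$
This monotonicity also underlies quantitative differentiation [17]. We combine it with Lindley's queueing recursion [18]:
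$$R_0=0,\qquad R_j=(R_{j-1}-\zeta_j)_+ .$$
Since $\zeta_j\ge R_{j-1}-R_j$ and $\Lambda_j\ge0$,
$$\mathbb E'\sum_{j=1}^m\zeta_j\Lambda_j\ \ge\ \sum_{j=2}^m\mathbb E'\big[R_{j-1}(\Lambda_j-\Lambda_{j-1})\big]-\mathbb E'[R_m\Lambda_m]\ \ge\ -\mathbb E'[R_m\Lambda_m]. \tag{8}$$
Moreover, since $\zeta\ge-C$,
$$R_m=\max_{0\le k\le m}\Big(-\sum_{j>k}\zeta_j\Big)\le Cm. \tag{9}$$

Taking the first half of a segment is a $\pi$-preserving bijection, and so is taking the second half. If any member of a chain is good, then $I_1\subset U$. Integrating (8) over $I_1\subset U$ therefore gives
$$m\int\zeta\Lambda\,d\pi\ge-\int\overline R\,\Lambda\,d\pi,$$
where $\overline R(I)$ is the average of $R_m$ over the $2^{m-1}$ chains ending at $I$.

The function $\overline R$ does not depend on $D$. It is supported on segments in $U$ of length at least $c\sigma$, a set of $\pi$-measure at most $CL$. Put $\Gamma_U=\overline R/(mw)$ on that set and $\Gamma_U=0$ elsewhere, and let
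$$\Gamma=C_0\mathbf 1_{\text{not good}}+\sum_U\Gamma_U .$$
Then $0\le\Gamma\le C$, and the asserted inequality holds. To bound $\mathbb E\int\Gamma\,d\nu$, it remains to prove that every fixed chain satisfies
$$\mathbb ER_m\le CmL^{-b/12}. \tag{10}$$

**Step 3: different scales are nearly orthogonal.** Let $I_i=[z,z']$ and $I_j=[v,v']$ be good members of the chain, with $i<j$. Let $t=d(z,z')$ and $t'=d(v,v')\asymp2^{i-j}t$. The inner product of their data increments is
$$\tfrac12\big[u(z,v')^{2\alpha}-u(z,v)^{2\alpha}+u(z',v)^{2\alpha}-u(z',v')^{2\alpha}\big].$$
We have $t^2\le2^{-m}t\le Ct'$ and $\sigma\le t'$. So by (5), each of the two differences involves values of $u$ that are at most $Ct$ and differ by at most $Ct'$.

The absolute value of the inner product is thus at most $Ct'^{2\alpha}$ if $\alpha\le\frac12$, and at most $Ct't^{2\alpha-1}$ otherwise. The increments have norms $\asymp t^\alpha$ and $\asymp t'^\alpha$. The corresponding Gaussian vectors therefore have cross-covariance $r_{ij}I_M$, where
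$$|r_{ij}|\le C\,2^{-\min(\alpha,1-\alpha)|i-j|}.$$
This is where $\alpha<1$ is essential.

For standard Gaussian vectors $G,G'$ that are jointly Gaussian with cross-covariance $rI_M$, expansion in Hermite polynomials gives Gebelein's inequality $|\operatorname{Cov}(h(G),h(G'))|\le|r|\operatorname{Var}h(G)$. Hence
$$|\operatorname{Cov}(\varphi_T(S_i),\varphi_T(S_j))|\le T^2|r_{ij}| .$$

**Step 4: the remaining deficit.** In (9), replace each $Z$ by $\varphi_T(S)-\mathbb E\varphi_T(S)$. On good pairs $\eta\le2^{1-m}$, so by (7) this changes the maximum by at most $CmT^{-b}$ in expectation.

The weights $w$ and the set of good pairs are deterministic. Each new tail sum is therefore centered, has variance at most $CT^2m$, and has terms bounded by $CT$. Restrict $k$ to the $O(m^{1/3})$ multiples of $\lceil m^{2/3}\rceil$. This changes the maximum by at most $CTm^{2/3}$. The expectation of the restricted maximum is at most the square root of the sum of the variances, which is also at most $CTm^{2/3}$. Thus
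$$\mathbb ER_m/m\le C(T^{-b}+Tm^{-1/3})\le CL^{-b/12},$$
which proves (10). ∎

### A.3 From short distances to long ones

**Lemma A.2** *There is a constant $h_0>0$ such that, for every bounded measurable pseudometric $D$ and every $0<h\le h_0$,*
$$\int(D-d)_+\,d\mu^2\le Ch+\frac{C}{h^{4K+1}L}\Big(1+\int\Big|\frac D\delta-1\Big|\,d\nu\Big).$$

*Proof.* Cut a segment in a chart $U$ into $k$ equal pieces. By the triangle inequality, $(D-\ell_U)_+$ is at most the sum of $(D-d)_+$ over the pieces. The map from a segment to any one of its pieces has Jacobian $k^{-K}$. Hence
$$\int_{U^2}(D-\ell_U)_+\,dz\,dz'\le k^{K+1}\int_{U^2\cap\{|z-z'|\le C/k\}}(D-d)_+\,dz\,dz' .$$
Sum this over the $\asymp L$ powers of two $k\le1/\sigma$. For a given pair, the coefficients on the right sum to at most $C\delta^{-K-1}$. Since $(D-d)_+/\delta\le|D/\delta-1|+\sigma/\delta$, (4) gives
$$\int_{U^2}(D-\ell_U)_+\,d\mu^2\le\frac CL\Big(1+\int\Big|\frac D\delta-1\Big|\,d\nu\Big). \tag{11}$$

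Now draw $(\theta,\theta')$ from $\mu^2$. Divide a measurably chosen geodesic between them into $\lceil1/h\rceil$ equal steps. Replace each interior vertex by an independent point, drawn from $\mu$ conditioned on the ball of radius $h^2$ about that vertex.

For small $h_0$, consecutive vertices lie in a common chart. By (3), the straight segments joining them have total length at most $d(\theta,\theta')+Ch$. Each consecutive pair has density at most $Ch^{-4K}$ with respect to $\mu^2$. Apply the triangle inequality for $D$ along this path, take expectations, and use (11) for each step. ∎

### A.4 Proofs for Section 3

*Proof of Theorem 3.2.* Let $B(X)=(X^p-1)/p-(X-1)$. For $X\ge0$,
$$B(X)\ge c\min(|X-1|^2,|X-1|^p). \tag{12}$$
With $X=D/\delta$, the objective equals
$$\int\big(WB(X)+ZX\big)\,d\nu-\lambda\int D\,d\mu^2$$
plus a term independent of $D$.

The true array $(d_{ij})$ is feasible, and $X^*=d^*/\delta$ satisfies $|X^*-1|\le13\sigma/\delta$. By (4) and (7),
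$$\mathbb E\int\big(WB(X^*)+ZX^*\big)\,d\nu\le C(1+LT^{-b}+T^2)\le CL^{1-b/12}. \tag{13}$$

From now on let $X=\widehat D/\delta$. Lemma A.1 gives $\int ZX\,d\nu\ge-\int\Gamma X\,d\nu$. If $X\ge2$ and $\Gamma X>\frac12WB(X)$, then (12) forces $X\le CW^{-1/(p-1)}$. So in all cases
$$\Gamma X\le\tfrac12WB(X)+C\Gamma\big(1+W^{-1/(p-1)}\big).$$
Every positive moment of $1/W$ is uniformly bounded. By Cauchy–Schwarz and Lemma A.1, the last term has expected integral at most $CL^{1-b/24}$.

Put $\varepsilon=L^{-b/48}$, so that $\lambda=L\varepsilon$. Let $\mathcal B=L^{-1}\mathbb E\int WB(X)\,d\nu$, which is finite because $\widehat D\le1/\sigma$. Combining $J(\widehat D)\le J(d^*)+1$ with (13) and the bounds above yields
$$\tfrac12\mathcal B\le C\varepsilon^2+\varepsilon\,\mathbb E\int(\widehat D-d^*)\,d\mu^2 . \tag{14}$$
Since $\mathcal B\ge0$, this already controls underestimation on average:
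$$\mathbb E\int(d^*-\widehat D)\,d\mu^2\le C\varepsilon. \tag{15}$$

For overestimation, (12), Hölder's inequality and the moments of $1/W$ give
$$L^{-1}\mathbb E\int|X-1|\,d\nu\le C(\mathcal B^{1/2}+\mathcal B^{1/p}).$$
By Lemma A.2 with $h=h_0$, the right side of (14) is at most $C\varepsilon(1+\mathcal B)$. For small $\sigma$ it follows that $\mathcal B\le C\varepsilon$. A second application of Lemma A.2, with $h=\varepsilon^{1/(8K+4)}$, gives
$$\mathbb E\int(\widehat D-d)_+\,d\mu^2\le Ch+Ch^{-4K-1}\varepsilon^{1/2}\le CL^{-\gamma}. \tag{16}$$
Finally, $|d-d^*|\le12\sigma$, and $|a|=2a_+-a$ for every real $a$. So (15) and (16) prove the theorem. ∎

*Proof of Corollary 3.3.* By Markov's inequality, $\operatorname{err}(\widehat D)\le\omega$ with probability at least $1-C\omega$. Put $\Delta_{ij}=|\widehat D_{ij}-d_{ij}|$. Discard the indices whose row of $\Delta$ has average above $\sqrt\omega$. There are at most $\sqrt\omega\,n$ of them.

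Let $i,j$ be retained, and let $h=\omega^{1/(2K+2)}\ge\sigma$. At least $cnh^K$ indices $k$ have $d_{ik}\le h$. One of them therefore satisfies $\Delta_{ik}+\Delta_{jk}\le C\sqrt\omega/h^K=Ch$. The triangle inequalities for $\widehat D$ and $d$ give $\Delta_{ij}\le2h+\Delta_{ik}+\Delta_{jk}\le Ch$. ∎

*Proof of Proposition 3.1.* Write $r=t^\alpha$ with $\sigma\le t\le1$, and let $H\ge1$. By (6) and $\alpha M>K$,
$$\mathbb E\,\mathcal C(r)\le C\int\min\big(1,(t/\delta)^{\alpha M}\big)\,d\mu^2\le Ct^K .$$
For a lower bound, split the sample into $O(t^{-K})$ groups of $d$-diameter at most $t$, and choose a representative of each. Every $y_i$ is at expected distance at most $Cr$ from the measurement of its representative. With probability at least $1-C/H$, at least half of the $y_i$ therefore lie in $CH^Mt^{-K}$ grid cubes of diameter less than $r$. Cauchy–Schwarz then gives $\mathcal C(r)\ge cH^{-M}t^K$.

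Thus $cH^{-M}\le\mathcal C(r)/r^{K/\alpha}\le H$ with probability at least $1-C/H$. Apply this at both radii with $H=C/\rho$. ∎

### A.5 Proofs for Section 4

Truncating at the diameter, we may assume that estimators are bounded.

Write $\Phi=\Sigma^{1/2}\Psi$ and $x_i=Ox_i^0$, where $x_i^0\in\mathbb{R}^n$ and $O$ is a uniformly random $N\times n$ orthonormal frame. The matrix $\sqrt N\,\Psi O$ is independent of $(\Sigma,\Psi)$. It is a rescaled corner of a Haar orthogonal matrix, so for fixed $M$ and $n$ it converges in total variation to a standard Gaussian matrix [19].

It therefore suffices to treat randomized estimators that observe $y_i=Y(\theta_i)$. Here the $M$ coordinates of $Y$ are independent centered Gaussian fields with covariance $\langle f(\theta),f(\theta')\rangle$, and $Y$ is independent of the $\theta_i$. We take its continuous version. In this subsection $\mu$ is normalized volume.

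*Proof of Theorem 4.1(a).* Partition $\Theta$ into finitely many cells $V$ of diameter at most $h$. The usual Plancherel argument for occupation measures [20] shows that the image of $\mu|_V$ under $Y$ has a density $g_V$, with
$$\mathbb E\sum_V\int g_V^2=(2\pi)^{-M/2}\sum_V\int_{V^2}\|f(\theta)-f(\theta')\|^{-M}d\mu^2\le Ch^{K-\alpha M}.$$
Let $\theta_1'$ be a conditionally independent copy of $\theta_1$ given $(Y,y_1)$. For any $H>0$, the probability that the two lie in the same cell is
$$\mathbb E\int\frac{\sum_Vg_V^2}{\sum_Vg_V}\ \le\ \mathbb E\int\max_Vg_V\ \le\ \mathbb P(\|y_1\|>H)+CH^{M/2}h^{(K-\alpha M)/2}.$$
Letting $h\to0$ and then $H\to\infty$ shows that $\theta_1'\ne\theta_1$ almost surely.

Replacing $\theta_1$ by $\theta_1'$ changes neither the observations nor the joint law of the field and the parameters. Hence
$$\mathbb E|\widehat D_{12}-d_{12}|\ge\tfrac12\,\mathbb E|d(\theta_1,\theta_2)-d(\theta_1',\theta_2)| .$$
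The right side does not depend on $n$. It is positive because $\theta_2$ is independent of $(\theta_1,\theta_1')$ and has full support. The same bound applies to every pair $i\ne j$. ∎

*Proof of Theorem 4.1(b).* Here $Y$ is Brownian motion in $\mathbb{R}^M$. We weight it by its self-intersection local time [21]. Let $k_h$ be the $N(0,hI_M)$ density, and let $\mathbb P^{s,t}$ be Wiener measure conditioned on $Y_s=Y_t$. Define the finite measure
$$\Pi(ds,dt,dY)=k_{t-s}(0)\,ds\,dt\,\mathbb P^{s,t}(dY),\qquad s\in[0,\tfrac13],\ t\in[\tfrac23,1].$$
Its path marginal is the weak limit, as $h\to0$, of Wiener measure weighted by $\ell_h=\iint k_h(Y_t-Y_s)\,ds\,dt$.

In each coordinate, the covariance determinant of $(Y_t-Y_s,\ Y_{t'}-Y_{s'})$ is at least $(|s-s'|+|t-t'|)/3$. Since $M\le3$,
$$\sup_h\mathbb E\ell_h^2\le C\int(|s-s'|+|t-t'|)^{-M/2}\,ds\,dt\,ds'\,dt'<\infty .$$
The path marginal of $\Pi$ thus has a square-integrable density with respect to Wiener measure.

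Now reverse the path on $[s,t]$, and replace each $\theta_i\in[s,t]$ by $s+t-\theta_i$. A Brownian bridge is reversible, so this preserves the product of $\Pi$ and the law of the sample. It leaves every observation unchanged. On the other hand, it changes each $d_{ij}$ with $i\ne j$ by a fixed positive amount in mean absolute value.

Let $\mathcal R(Y)\in[0,1]$ be the estimator's expected error given the path. The reversal and Cauchy–Schwarz give
$$c\le\int\mathcal R\,d\Pi\le C(\mathbb E\mathcal R^2)^{1/2}\le C(\mathbb E\mathcal R)^{1/2}.\qquad∎$$

*Proof of Proposition 4.2.* Parametrize both boxes by $[0,1]^K$ and reveal the parameters. All information about $a$ is then contained in one $N(0,a^2I_M)$ vector. The Kullback–Leibler divergence of $N(0,I_M)$ from $N(0,a^2I_M)$ is at most $M(a-1)^2=1/4$, so the two laws are within total variation $1/2$. The two distance arrays differ on average by at least $c_K(a-1)$. Le Cam's two-point bound completes the proof. ∎

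### A.6 Proof of Theorem 5.1

Work in a chart. By the implicit function theorem, for small $v$ the curve $E_{\theta+v}$ is a normal graph over $E_\theta$, of height
$$-\partial_\theta\psi[v]/\|\nabla_\xi\psi\|+O(\|v\|^2).$$
The same parametrization shows that $F$ is Lipschitz in $\theta$. Between the two curves, $f_{\theta+v}-f_\theta=\pm a_1+O(\|v\|)$. Elsewhere the difference is $O(\|v\|)$. Therefore
$$\|f_{\theta+v}-f_\theta\|^2=F(\theta,v)+O(\|v\|^2)=d+O(d^2).$$
By injectivity and compactness, (1) holds for the images $f_\theta$, for all pairs, with $\alpha=\frac12$ and $\sigma=0$.

Let $P$ be the orthogonal projection onto images that are constant on pixels. The pixels meeting an edge have total area $O(N^{-1/2})$. On every other pixel the image oscillates by $O(N^{-1/2})$. Hence $\|(I-P)f_\theta\|^2\le CN^{-1/2}$. By Pythagoras, pixelation changes squared distances by at most $CN^{-1/2}\le C\sigma$. This proves (1) for the $x_i$.

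Since $M>K$, we have $n\sigma^K\ge C\ln n$ for large $n$. Apply Chernoff's inequality to the balls of radii $\sigma/2$ and $2\sigma$ centered at a maximal $\sigma/2$-separated set. This gives condition (ii) with probability at least $1-1/n$. The same argument justifies the regularity claim in Section 4.

Finally, $M/2>K+1$, so Theorem 3.2 applies. One may take $p=5/4$ and $b=1/(4K+6)$. ∎

## References

[1] J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290, 2000.

[2] C. Hegde, M. B. Wakin, and R. G. Baraniuk. Random projections for manifold learning. In *Advances in NIPS*, 2007.

[3] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 9, 2009.

[4] K. L. Clarkson. Tighter bounds for random projections of manifolds. In *Symposium on Computational Geometry*, 2008.

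[5] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 39, 2015.

[6] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Found. Comput. Math.*, 16, 2016.

[7] D. L. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision*, 23, 2005.

[8] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk. The multiscale structure of non-differentiable image manifolds. In *SPIE Wavelets XI*, 2005.

[9] E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.*, 37, 2009.

[10] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. *SIAM J. Math. Data Sci.*, 2, 2020.

[11] P. Grassberger and I. Procaccia. Measuring the strangeness of strange attractors. *Physica D*, 9, 1983.

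[12] B. R. Hunt and V. Y. Kaloshin. How projections affect the dimension spectrum of fractal measures. *Nonlinearity*, 10, 1997.

[13] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp. The metric nearness problem. *SIAM J. Matrix Anal. Appl.*, 30, 2008.

[14] K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. *Int. J. Comput. Vision*, 70, 2006.

[15] J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.

[16] M. Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields*, 112, 1998.

[17] J. Cheeger. Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.*, 65, 2012.

[18] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48, 1952.

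[19] P. Diaconis, M. L. Eaton, and S. L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 19, 1992.

[20] D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.*, 8, 1980.

[21] J. Rosen. A local time approach to the self-intersections of Brownian paths in space. *Comm. Math. Phys.*, 88, 1983.
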